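# Cubically Many Channels Are Necessary and Sufficient for the Benign Regions of Multi-Channel Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-channel sparse blind deconvolution seeks a filter of length $n$ from its circulant convolutions with $p$ unknown sparse inputs. Shi and Chi proved that manifold gradient descent solves this problem with $p\gtrsim\kappa^8n^{4.5}$ channels, up to logarithms, where $\kappa$ is the condition number of the filter. Their result rests on $2n$ regions of the sphere in which the loss has benign geometry. We determine the sample complexity of this geometry. For regions of margin $\xi_0$ it is $n^3/\xi_0^2$, up to logarithms, for every invertible filter. Above this threshold the regions are benign. Below it, and down to nearly $n^2$ channels, every region contains $\exp(\Omega(n^{3/4}))$ stationary points far from all solutions, and no step size keeps all iterates inside the region.

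## 1 Introduction

Seismic traces, neural recordings and fluorescence images often consist of one unknown pulse repeated at a few unknown positions. When many recordings share the pulse, a standard model is
$$y_i=g\circledast x_i=\mathcal C(g)x_i\in\mathbb R^n,\qquad i=1,\dots,p.$$
Here $\mathcal C(g)=[g_{j-m}]_{j,m}$ is an invertible circulant matrix and the inputs $x_i$ are sparse. Recovering $g$ up to shift and scale is called multi-channel sparse blind deconvolution (MSBD).

### 1.1 The Preconditioned Loss on the Sphere

Let $\psi_\mu(z)=\mu\log\cosh(z/\mu)$, summed over entries when $z$ is a vector. Shi and Chi [1] minimize $\frac1p\sum_i\psi_\mu(\mathcal C(y_i)Rh)$ over unit vectors $h$, where
$$R=\Big[\frac1{\theta np}\sum_i\mathcal C(y_i)^\top\mathcal C(y_i)\Big]^{-1/2}$$
and $\theta$ is the sparsity level. The vector $Rh$ estimates the inverse filter.

Put $\Sigma=\frac1{\theta np}\sum_i\mathcal C(x_i)^\top\mathcal C(x_i)$. Circulant matrices commute, so $\mathcal C(g)R=\Sigma^{-1/2}U$, where $U=\mathcal C(g)(\mathcal C(g)^\top\mathcal C(g))^{-1/2}$ is orthogonal. After rotating the sphere by $U$, as in [1], the loss is exactly
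$$f(h)=\frac1p\sum_{i=1}^p\psi_\mu\big(\mathcal C(x_i)\Sigma^{-1/2}h\big).\tag{1}$$
The filter has disappeared, and the solutions lie near the signed basis vectors $\pm e_i$. We also treat the *orthogonal case* of [1], where $\mathcal C(g)$ is orthogonal and no preconditioner is used. It corresponds to setting $\Sigma=I$ throughout.

With the Riemannian gradient $\partial f(h)=(I-hh^\top)\nabla f(h)$, a step of manifold gradient descent (MGD) is
$$h^+=\frac{h-\eta\,\partial f(h)}{\|h-\eta\,\partial f(h)\|_2}.$$

### 1.2 Benign Regions and Their Sample Complexity

The analyses in [1, 2], following [4, 5], take place in the regions
$$\mathcal S_{\xi_0}^{(i\pm)}=\Big\{h:\ \|h\|_2=1,\ \pm h_i>0,\ h_i^2\ge(1+\xi_0)\max_{l\ne i}h_l^2\Big\}.$$
They show that the descent direction points towards $\pm e_i$ throughout the region, apart from a small ball, and that the iterates never leave the region. For $\xi_0=1/(4\log n)$ the regions cover at least half of the sphere [1, Lemma 6].

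Both papers report experiments with far fewer channels than their theorems require, and both suggest that the theory can be improved. This raises a question: *how many channels does it take for these regions to be benign?*

**Theorem 1 (Informal).** *For Bernoulli-Gaussian inputs with fixed $\theta$ and any invertible filter, the regions become benign at $p\approx n^3/\xi_0^2$. Below this value, and down to about $n^2$ channels, each region contains many stationary points that are almost orthogonal to every solution.*

The exponent has a short heuristic explanation. The expected loss is stationary at the $2^n$ points $\{\pm n^{-1/2}\}^n$, which lie just outside the regions. An error of order $\xi_0n^{-3/2}$ in one coordinate of $\nabla f/n$ moves such a point inside. At a typical point this error has order $(np)^{-1/2}$. Among exponentially many points it reaches $p^{-1/2}$, and comparing this with $\xi_0n^{-3/2}$ gives the threshold.

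### 1.3 Paper Organization and Notation

Section 2 states the results and Section 3 outlines the analysis. Sections 4 and 5 cover related work and open questions. The proofs are in the appendices.

Coordinates are indexed by $\mathbb Z_n=\{0,\dots,n-1\}$, and $(\mathcal T_jx)_m=x_{m-j}$. We write $\|\cdot\|$ for the operator norm, $Z$ for a standard Gaussian variable, and $L=\log(np)$. Constants $c,C>0$ depend only on $\theta$, and $o(\cdot)$ refers to $n\to\infty$. A quantity is *negligible* if it is eventually smaller than every fixed power of $1/(np)$. An event holds *with high probability* if its complement has negligible probability.

## 2 Main Results

**Definition 1 (Bernoulli-Gaussian model).** The inputs are independent copies of $x=\Omega\odot z$. The entries of $\Omega$ are Bernoulli$(\theta)$, those of $z$ are $\mathcal N(0,1)$, and all are independent.

Throughout, $\theta\in(0,1)$ is fixed, $n$ is sufficiently large in terms of $\theta$, and
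$$n^{-3/2}\le\mu\le1.$$
This range includes the value $\mu\approx n^{-3/4}$ that optimizes the bound of [1], and the value $10n^{-5/4}$ used in its experiments. All results hold both with preconditioning and in the orthogonal case. Since $f(\pm\mathcal T_jh)=f(h)$, the $2n$ regions have identical geometry.

### 2.1 Geometry Below the Threshold

**Theorem 2 (Spurious stationary points).** *There are constants $c_0,c>0$ with the following property. Let $1/n\le\xi_0\le1$ and*
$$n^2\log^{40}n\le p\le\frac{c_0n^3}{\xi_0^2},\qquad k=\min\big\{n,\lceil(np/c_0)^{1/4}\rceil\big\}.$$
*With high probability, every region $\mathcal S_{\xi_0}^{(i\pm)}$ satisfies:*

*(a) Its interior contains at least $e^{ck}$ points $h$ with $\partial f(h)=0$ and $\|h\|_\infty\le10/\sqrt k$.*

*(b) For every step size $\eta>0$, it contains a nonempty open set that one step of MGD maps outside the region.*

Theorem 2 has two consequences.

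- The stationary points are at distance $\sqrt2-o(1)$ from every $\pm e_i$, and MGD started at one of them never moves. There are $e^{\Omega(n)}$ of them when $p\ge c_0n^3$.
- The large directional gradient [1, Theorems 2 and 3], convergence from every point of a region [1, Theorem 4], and invariance of the regions [1, Lemma 5] all fail. None of them can be guaranteed under a condition $p\ge p_0$ with $p_0=o(n^3/\xi_0^2)$.

### 2.2 Geometry Above the Threshold and Convergence of MGD

Following [1, 6], write $h=(\sqrt{1-\|w\|_2^2},\,w)$ and $\phi(w)=f(h)$.

**Theorem 3 (Benign geometry).** *Let $0<\xi_0\le1$ and $p\ge n^3\xi_0^{-2}\log^{28}(np)$. With high probability, every $h\in\mathcal S_{\xi_0}^{(0+)}$ satisfies*
$$\text{(large directional gradient)}\quad\frac{w^\top\nabla\phi(w)}{\|w\|_2}\ge c\xi_0\quad\text{if }\|w\|_2\ge\frac{\mu}{4\sqrt2},\tag{2}$$
$$\text{(inward drift)}\quad\partial f(h)^\top\Big(\frac{e_l}{h_l}-\frac{e_0}{h_0}\Big)\ge c\xi_0\quad\text{if }l\ne0,\ |h_l|\ge\frac{h_0}2,\tag{3}$$
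$$\text{(strong convexity)}\quad\nabla^2\phi(w)\succeq\frac{cn}{\mu}I\quad\text{if }\|w\|_2\le\frac\mu{4\sqrt2},\ \mu\le c.\tag{4}$$

**Corollary 1.** *In the setting of Theorem 3, the following holds with high probability. MGD with $\eta\le c\mu\xi_0/n^2$, started anywhere in $\mathcal S_{\xi_0}^{(i\pm)}$, stays in that region. After $C\log n/(\eta\mu\xi_0)$ steps it remains within $\mu/4$ of $\pm e_i$.*

### 2.3 Comparisons to Existing Results

The table omits logarithms and takes $\xi_0\asymp1/\log n$.

| Work | Loss | Sufficient $p$ | Necessary $p$ for the regions |
|---|---|---|---|
| Li and Bresler [3] | $\ell_4$ | $\max\{n,\kappa^8\}\,n^8$ | – |
| Qu, Li and Zhu [2] | Huber | $\max\{n,\kappa^8/\mu^2\}\,n^4$ | – |
| Shi and Chi [1] | log-cosh | $\kappa^8n^{4.5}$ ($n^4$ if orthogonal) | – |
| This paper | log-cosh | $n^3$ | $n^3$ |

For orthogonal dictionary learning, Bai, Jiang and Sun [4] prove analogues of (2) and (3) from about $n^4/\xi_0^2$ independent samples. Theorem 3 needs the same total number $np$ of matrix rows, although the $n$ rows of one channel are shifts of each other. We know of no earlier lower bound on the sample size needed for these regions.

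## 3 Overview of the Analysis

Define
$$G(u)=\frac1{np}\sum_i\psi_\mu(\mathcal C(x_i)u),\qquad\bar G=\mathbb EG,\qquad\gamma(v)=\mathbb E\,\psi_\mu''(\sqrt v\,Z),$$
so that $f(h)=nG(\Sigma^{-1/2}h)$.

### 3.1 The Population Gradient and Uniform Concentration

The first lemma is a form of the population calculations in [1, 4].

**Lemma 1 (Population gradient).** *We have $\nabla_l\bar G(u)=u_l\Gamma_l(u)$, where $\Gamma_l(u)=\theta\,\mathbb E\gamma(u_l^2+\sum_{m\ne l}\Omega_mu_m^2)$. For $l\ne l'$ and $V=\sum_{m\ne l,l'}\Omega_mu_m^2$,*
$$\Gamma_l(u)-\Gamma_{l'}(u)=\theta(1-\theta)\,\mathbb E\big[\gamma(u_l^2+V)-\gamma(u_{l'}^2+V)\big].\tag{5}$$
*Moreover, $\|\nabla\bar G(u)\|_2\le1$ and $0\preceq\nabla^2\bar G(u)\preceq\mathbb E\gamma(\sum_m\Omega_mu_m^2)\,I$.*

A union bound over a net controls $\nabla G-\nabla\bar G$ only to accuracy about $\sqrt{n/p}$. The obstacle is that a channel acts like a single sample when $u$ is nearly periodic. Such vectors have short descriptions, however. We make this precise through the characteristic functions
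$$\Phi_a(x)=\frac1n\sum_je^{\mathrm i(x\circledast a)_j},\qquad a\in\mathcal B=\{a\in\mathbb R^n:\|a\|_2\le(np)^3\}.$$

**Lemma 2 (Entropy).** *For $n^{-1/2}\le\alpha\le1$, the ball $\mathcal B$ has a partition into at most $\exp(CL^7/\alpha^2)$ cells such that $\mathbb E|\Phi_a-\Phi_b|^2\le CL^6\alpha^2$ whenever $a,b$ lie in one cell.*

Chaining then removes the factor $\sqrt n$, with no loss in $\mu$.

**Proposition 1 (Uniform concentration).** *If $p\ge n^2$, then with high probability*
$$\sup_{\|u\|_2\le2}\|\nabla G(u)-\nabla\bar G(u)\|_2\le CL^{10}/\sqrt p.$$

### 3.2 Proof Outline of Theorem 2

The proof has three steps.

1. We find many sign vectors at which the sampling error is large in coordinate $0$ and small in all other coordinates.
2. We show that the error is almost constant near each such vector.
3. We solve the stationarity equation nearby with Brouwer's theorem.

Set
$$\xi=\min\{1,\sqrt{c_0n^3/p}\}\ge\xi_0,\quad\beta=-\theta(1-\theta)\gamma'(\theta),\quad t=9\beta\xi k^{-3/2},\quad\epsilon=\frac k{nL^8}.$$
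The hypotheses give $L\asymp\log n$, $np\xi^2=(1+o(1))c_0k^4$ and $k\ge n^{3/4}\log^{10}n$. Hence, for fixed $c_0$,
$$t\asymp\sqrt{\frac k{np}},\qquad\xi\asymp\frac{k^2}{\sqrt{np}},\qquad\frac{L\sqrt n}k\le\epsilon,\qquad\frac{kL^{10}}{\sqrt p}=o(\epsilon).\tag{6}$$

Preconditioning cancels part of the sampling error. To account for this, let $\varphi(r)=\tanh(r/\mu)-\gamma(\theta)r$, or $\varphi(r)=\tanh(r/\mu)$ in the orthogonal case. Put $X(u)=X(u;x)=\frac1n\mathcal C(x)^\top\varphi(\mathcal C(x)u)$, with $\varphi$ applied entrywise. The relevant error is
$$W(u)=\frac1p\sum_iX(u;x_i)-\mathbb EX(u)=\nabla G(u)-\nabla\bar G(u)-\theta\gamma(\theta)(\Sigma-I)u.\tag{7}$$
Let $v_\star=\theta\,\mathbb E\varphi(\sqrt\theta Z)^2$ and $M=\lceil\exp(npt^2/2v_\star)\rceil$. Appendix A shows that $\beta,v_\star\asymp1$, so $\log M\asymp c_0k$.

We choose a small constant $\delta$ first, and then $c_0$. Constants in $O(\delta)$ depend on neither choice.

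**Lemma 3 (Candidates).** *If $c_0$ is small enough in terms of $\delta$, there is a family $\mathcal F$ of $M\lceil M^\delta\rceil$ vectors with the following properties. Each $s\in\mathcal F$ has entries $\pm k^{-1/2}$ on $\{0,\dots,k-1\}$, vanishes elsewhere, and has $s_0>0$. For all $s,s'\in\mathcal F$ and all $j$,*
$$\|\mathcal C(s)\|\le L,\qquad|(s\circledast s')_j|\le\delta,\qquad|\langle s,\mathcal T_js'\rangle|\le\delta\ \text{ unless }(s',j)=(s,0).$$

Let $\mathcal U(s)=\{u:\|u-s\|_2\le3\epsilon,\ \|u\|_\infty\le10/\sqrt k\}$.

**Lemma 4 (Covariances).** *For $s,s'\in\mathcal F$, $u\in\mathcal U(s)$ and all $l,l'$,*
$$n\operatorname{Cov}(X_l(s),X_{l'}(s'))=v_\star\mathbf 1\{s=s',\,l=l'\}+O(\delta),\tag{8}$$
$$n\operatorname{Var}(X_l(u)-X_l(s))\le CL^3\epsilon.\tag{9}$$

**Proposition 2 (Selection).** *If $\delta$ is small enough, then with high probability at least $M^\delta/2$ vectors $s\in\mathcal F$ satisfy $\|W(s)-te_0\|_\infty\le t/400$.*

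**Proposition 3 (Stability).** *With high probability, $\|W(u)-W(s)\|_\infty=o(t)$ uniformly over $s\in\mathcal F$ and $u\in\mathcal U(s)$.*

Near a selected $s$, and in the variable $q\approx\sqrt k\,h$, stationarity becomes a small perturbation of the equations $q_l^3-q_l=9\xi\mathbf 1\{l=0\}$. Appendix C.5 solves the perturbed system.

### 3.3 Proof Outline of Theorem 3

By (5), the population versions of (2) and (3) are at least $cn\xi_0h_0^2$. Proposition 1 shows that sampling and preconditioning change them by $o(n\xi_0h_0^2)$. Strong convexity comes from the rows whose entry at position $0$ vanishes. Appendix D gives the details.

## 4 Further Related Work

**Stationary points of empirical losses.** Mei, Bai and Montanari [8] match empirical stationary points with population ones when the sample is large. Ben Arous et al. [9] compute expected numbers of stationary points in the spiked tensor model. Theorem 2 concerns extreme displacements among exponentially many stationary points, and it holds with high probability.

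**Structured random matrices.** Krahmer, Mendelson and Rauhut [10] use chaining for quadratic functionals of random circulant matrices. Our functional is almost discontinuous when $\mu$ is small. The use of random sampling and almost periods in Lemma 2 is inspired by Croot and Sisask [11], and its doubling step is the argument of Szemerédi's cube lemma. Proposition 2 uses Chatterjee's form of Lindeberg's method [12].

**Jointly sparse inputs.** Wang et al. [7] obtain a bound free of $\kappa$ for a different loss, in a model where all inputs share one support.

## 5 Discussions

The benign regions of the log-cosh loss require $n^3/\xi_0^2$ channels, and this number suffices up to logarithms. Several questions remain.

- *Typical initializations.* Theorem 2 rules out guarantees that are uniform over a region. It does not show that MGD fails from a random start, nor that the stationary points are local minima. An explanation of the experiments in [1, 2] must avoid uniform first-order conditions on the regions.
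- *Other parameter ranges.* We have not treated $p<n^2\log^{40}n$ or $\theta\to0$, and we have not optimized the logarithms.
- *Dictionary learning.* We expect a similar construction to show that the $n^4$ bound of [4] is tight for the same regions. That would require handling the nonsmooth loss.

## Appendix A: Prerequisites

We use the standard inequalities of Hoeffding, Bernstein, McDiarmid, Sudakov–Fernique and Vapnik–Chervonenkis, and Gaussian concentration [15]. We also need the following two results.

**Fact 1 (Dual Sudakov inequality [13, Section 3.3]).** For any norm $\|\cdot\|_*$ on $\mathbb R^n$, the Euclidean ball of radius $r$ is covered by $\exp(Cr^2(\mathbb E\|z\|_*)^2/\alpha^2)$ sets of $\|\cdot\|_*$-diameter at most $\alpha$. Here $z\sim\mathcal N(0,I)$.

**Fact 2 (Talagrand's inequality [14]).** Let $U_i$ be independent centered vectors with $|U_{i,s}|\le b$ and $\sum_i\mathbb EU_{i,s}^2\le v$ for all $s$. Then $Y=\max_s\sum_iU_{i,s}$ satisfies $\mathbb P(Y\le\mathbb EY-r)\le\exp(-cr^2/(v+b\,\mathbb EY+br))$.

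**Regular inputs.** Call $x$ *regular* if $\|x\|_\infty\le L$ and $\|\mathcal C(x)\|\le L\sqrt n$. The entries and unitary Fourier coefficients of $x$ are sub-Gaussian, so all inputs are regular with high probability. Each eigenvalue of $\Sigma$ is an average of $p$ independent sub-exponential variables of mean one. For $p\ge n^2$, Bernstein's inequality gives, with high probability,
$$\|\Sigma-I\|,\ \|\Sigma^{\pm1/2}-I\|\le L/\sqrt p.\tag{10}$$

**Conditional variances.** If $\|u\|_2,\|u'\|_2\le2$, then $\sum_m\Omega_mu_mu'_m$ has variance $O(\|u\|_\infty^2)$. By Hoeffding's inequality, it differs from $\theta\langle u,u'\rangle$ by more than $\theta/20$ with probability at most $2\exp(-c/\|u\|_\infty^2)$.

**The nonlinearity.** A classical sine transform gives
$$\tanh(r/\mu)=\int_0^\infty K(\tau)\sin(\tau r)\,d\tau,\qquad K(\tau)=\frac\mu{\sinh(\pi\mu\tau/2)}\le\frac1\tau.\tag{11}$$
Thus $\gamma(v)=\int_0^\infty\tau K(\tau)e^{-v\tau^2/2}d\tau$, and $\tau K(\tau)\ge c$ for $\mu\tau\le6$. It follows that $\gamma$ is decreasing, $0<\gamma\le1/\mu$, and $-\gamma'\ge c$ on $[0,1]$. Also $\gamma,\gamma',\gamma''$ are $O(1)$ on $[\theta/4,\infty)$ and at most polynomial in $n$ everywhere. In particular $\beta\asymp1$. Keeping only $\tau\in[1/(2r),1/r]$ in the integral gives
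$$\gamma(r^2)-\gamma(3/4)\ge c/r\qquad\text{for }\mu/(4\sqrt2)\le r\le1/2.\tag{12}$$

The function $\mu\mapsto\min_b\mathbb E(\tanh(\sqrt\theta Z/\mu)-bZ)^2$ extends to a positive continuous function on $[0,1]$. Hence $v_\star\asymp1$. Finally, $\psi_\mu''(r)\le1/|r|$ implies
$$|\varphi(r+d)-\varphi(r)|\le4\min\{1,|d|/|r|\}+C|d|.\tag{13}$$

## Appendix B: Proofs for Section 3.1

### B.1 Proof of Lemma 1

Every row of $\mathcal C(x)$ has the law of $x$, so $\nabla\bar G(u)=\mathbb E[x\tanh(\langle x,u\rangle/\mu)]$. This vector has norm at most one. Gaussian integration by parts, given $\Omega$, rewrites it as $\mathbb E[\gamma(\|\Omega\odot u\|_2^2)\,\Omega\odot u]$. This is the gradient formula.

Conditioning on $\Omega_{l'}$ in $\Gamma_l$ and on $\Omega_l$ in $\Gamma_{l'}$ gives (5). Differentiating once more and using $\gamma'\le0$ gives the upper bound on the Hessian. Convexity gives the lower bound. ∎

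### B.2 Proof of Lemma 2

Put $\ell(r)=-\log(1-\theta+\theta e^{-r^2/2})$, $Q(a)=\sum_m\ell(a_m)$ and $\rho(a)=(\sum_m\min\{a_m^2,1\})^{1/2}$. Independence of the coordinates gives
$$\mathbb E\,\Phi_a\overline{\Phi_b}=\frac1n\sum_je^{-Q(a-\mathcal T_jb)}.\tag{14}$$
The function $\rho$ is shift invariant and subadditive, and $Q\asymp\rho^2$. Since $\ell'(r)^2+|\ell''(r)-\theta|\le C\min\{r^2,1\}$, Taylor's theorem gives
$$Q(b+v)=Q(b)+\langle\ell'(b),v\rangle+\tfrac\theta2\|v\|_2^2+O\big(\|v\|_\infty^2(\rho(b)^2+\|v\|_2^2)\big).\tag{15}$$

**Step 1: almost periods.** Put all $a$ with $\mathbb E|\Phi_a|^2\le\alpha^2$ into one cell. For any other $a$, (14) shows that $A=\{j:Q(a-\mathcal T_ja)\le2L\}$ has at least $\alpha^2n/2$ elements.

Start with $P=\{0\}$. We always have $\sum_{j\in A}|P\cap(P+j)|\le|P|^2$. So while $|P|<|A|/2$, some $j\in A$ satisfies $|P\cup(P+j)|\ge\frac32|P|$, and we replace $P$ by this union. The process stops after $O(L)$ steps. The final set is therefore one of $e^{CL^2}$ possible sets, and
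$$|P|\ge\alpha^2n/4,\qquad\rho(a-\mathcal T_ja)^2\le CL^3\quad(j\in P).$$

**Step 2: a coarse description.** Draw $N=\lceil4L/\alpha^2\rceil$ independent uniform indices. Let $a'_m$ be the entry of $a$ at the first of them that lies in $m+P$, or zero if there is none. When it exists, that index is uniform on $m+P$. Therefore
$$\mathbb E\rho(a-a')^2\le\frac1{|P|}\sum_{j\in P}\rho(a-\mathcal T_ja)^2+n(1-\alpha^2/4)^N\le CL^3.$$
Fix a draw that attains this bound, and round the sampled entries to $n^{-1}\mathbb Z$. At most $CL^3/\alpha^2$ entries of the result differ from those of $a$ by more than $\alpha$. Replace them with the rounded entries of $a$, and call the result $a^\circ$.

There are at most $\exp(CL^4/\alpha^2)$ possible vectors $a^\circ$, and
$$a=a^\circ+w,\qquad\|w\|_\infty\le\alpha,\qquad\|w\|_2^2\le CL^3.\tag{16}$$

**Step 3: the cells.** Fix $a^\circ$. Let $b_j=a^\circ-\mathcal T_ja^\circ$ and $J=\{j:\rho(b_j)^2\le C'L^3\}$. If $C'$ is large, then $Q(b_j+w-\mathcal T_jw')\ge2L$ for all $j\notin J$ and all $w,w'$ satisfying the bounds in (16).

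With $\hat w$ the unitary Fourier transform, define the norm
$$\|w\|_*=\max\Big\{\|\hat w\|_\infty,\ \max_{j\in J}|\langle\ell'(b_j),w\rangle|,\ \max_{j\in J}|\langle\ell'(b_j),\mathcal T_jw\rangle|\Big\}.$$
It is a maximum of $O(n)$ functionals of norm $O(L^{3/2})$, so $\mathbb E\|z\|_*\le CL^2$. By Fact 1, the vectors $w$ split into $\exp(CL^7/\alpha^2)$ classes of $\|\cdot\|_*$-diameter at most $\alpha$. Split these further so that $\|w\|_2^2$ varies by at most $\alpha$ in each class. These classes, over all $a^\circ$, are the remaining cells.

**Step 4: the diameter.** Let $a^{(1)}=a^\circ+w^{(1)}$ and $a^{(2)}=a^\circ+w^{(2)}$ lie in one cell. Put $\Delta=w^{(1)}-w^{(2)}$ and $Q_{ii'}(j)=Q(a^{(i)}-\mathcal T_ja^{(i')})$. For $j\in J$, (15) gives
$$Q_{11}+Q_{22}-Q_{12}-Q_{21}=-\theta\langle\Delta,\mathcal T_j\Delta\rangle+O(L^3\alpha^2).$$
Parseval's identity gives $\frac1n\sum_j\langle w^{(i)},\mathcal T_j\Delta\rangle^2\le\|w^{(i)}\|_2^2\|\hat\Delta\|_\infty^2$. Together with (15) and the definition of the cells, this shows
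$$\frac1n\sum_{j\in J}(Q_{ii'}-Q_{11})^2\le CL^6\alpha^2.$$

For $r,r_0\ge0$ we have $e^{-r}=e^{-r_0}(1-r+r_0)+O((r-r_0)^2)$. Apply this in (14) with $r_0=Q_{11}(j)$. Indices outside $J$ contribute $O(L^3e^{-2L})$, so
$$\mathbb E|\Phi_{a^{(1)}}-\Phi_{a^{(2)}}|^2=\frac\theta n\sum_je^{-Q_{11}(j)}\langle\Delta,\mathcal T_j\Delta\rangle+O(L^6\alpha^2).$$
The sequence $e^{-Q_{11}(j)}$ is the autocorrelation of a stationary sequence of modulus one. It is therefore a convex combination of characters of $\mathbb Z_n$. Hence the first term is at most $\theta\|\hat\Delta\|_\infty^2\le\alpha^2$. ∎

### B.3 Proof of Proposition 1

**Characteristic functions.** Take a $(np)^{-2}$-net of $\mathcal B$ with $e^{CnL}$ points. Choose a representative of each cell of Lemma 2, at each dyadic scale $\alpha\in[n^{-1/2},1]$. For a net point $a$, write $\Phi_a$ as a telescoping sum along the representatives of its cells, ending at $a$ itself.

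There are $O(L)$ levels. At scale $\alpha$ there are at most $\exp(CL^7/\alpha^2)$ possible increments. Each is bounded by $2$ and has second moment at most $CL^6\alpha^2$. By Bernstein's inequality, each level contributes at most $CL^7(p^{-1/2}+n/p)$ to the deviation. For regular $x$, the map $a\mapsto\Phi_a(x)$ is $L\sqrt n$-Lipschitz, and so is its mean. Thus, with high probability,
$$\sup_{a\in\mathcal B}\Big|\frac1p\sum_i\Phi_a(x_i)-\mathbb E\Phi_a\Big|\le CL^8/\sqrt p.\tag{17}$$

**Truncation.** Let $\hat{\mathbb E}$ denote the average over the $np$ rows $b$ of the matrices $\mathcal C(x_i)$. For a unit vector $v$,
$$v^\top\nabla G(u)=\hat{\mathbb E}\big[\langle b,v\rangle\tanh(\langle b,u\rangle/\mu)\big].$$
Let $\Lambda$ be the triangle wave of period $4L$ with $\Lambda(r)=r$ on $[-L,L]$. Then $|r-\Lambda(r)|\le2(|r|-L)_+$.

The channel average $\frac1n\sum_j(|(x\circledast v)_j|-L)_+$ has negligible mean. For regular $x$ it is at most $L$ and is $L$-Lipschitz in $v$. Bernstein's inequality on a $1/p$-net gives, with high probability,
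$$\sup_v\hat{\mathbb E}(|\langle b,v\rangle|-L)_+\le CL^2n/p.$$
So we may replace $\langle b,v\rangle$ by $\Lambda(\langle b,v\rangle)$, in both the empirical and the population average.

**Expansion.** The Fourier series of $\Lambda$ has terms $\sin(\pi mr/2L)$ with coefficients $O(L/m^2)$. Keep the terms with $m\le p$, and restrict the integral (11) to $(np)^{-2}\le\tau\le(np)^2$. For regular inputs, and in expectation, the resulting error is $O(L^2/p)$.

The remaining product is a superposition of functions $e^{\mathrm i\langle b,a\rangle}$ with $a=\pm\tau u\pm\pi mv/2L\in\mathcal B$. Its total weight is $O(L^2)$. Since $\hat{\mathbb E}e^{\mathrm i\langle b,a\rangle}=\frac1p\sum_i\Phi_a(x_i)$, the claim follows from (17). ∎

## Appendix C: Proofs for Section 3.2

### C.1 Proof of Lemma 3

For uniformly random signs, Hoeffding's inequality gives $\|\mathcal C(s)\|\le L$ with probability at least $1/2$. Now let $s'$ equal $s$ or be an independent copy. Each of the other quantities to be bounded has mean at most $2/k$ in absolute value, and changes by at most $4/k$ when a sign is flipped. By McDiarmid's inequality, its absolute value exceeds $\delta$ with probability at most $2e^{-c\delta^2k}$.

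Draw the candidates independently, conditioned on $\|\mathcal C(s)\|\le L$. This multiplies each failure probability by at most four. Since $\log M\le Cc_0k$, a union bound succeeds when $c_0/\delta^2$ is small. Finally, multiply each $s$ by the sign of $s_0$. ∎

### C.2 Proof of Lemma 4

Let $u\in\mathcal U(s)$ and $u'\in\mathcal U(s')$. Write $r=(x\circledast u)_0$ and $r'=(x\circledast u')_j$. By stationarity,
$$n\operatorname{Cov}(X_l(u),X_{l'}(u'))=\sum_jD_j,\qquad D_j=\operatorname{Cov}\big(x_{-l}\varphi(r),\,x_{j-l'}\varphi(r')\big).$$
Put $\chi(v)=\mathbb E\varphi'(\sqrt vZ)$. We first show that
$$\sum_{j\notin\{0,\,l'-l\}}D_j=\theta^2\chi(\theta)^2(s\circledast s')_{l+l'}+O(\epsilon).\tag{18}$$

For such $j$, let $\tilde{\mathbb E}$ denote expectation given $\Omega_{-l}=\Omega_{j-l'}=1$. Gaussian integration by parts gives
$$\begin{aligned}D_j/\theta^2={}&u_lu_{l'-j}\tilde{\mathbb E}[\varphi''(r)\varphi(r')]+u'_{l'}u'_{l+j}\tilde{\mathbb E}[\varphi(r)\varphi''(r')]\\&+u_{l'-j}u'_{l+j}\tilde{\mathbb E}[\varphi'(r)\varphi'(r')]\\&+u_lu'_{l'}\big(\tilde{\mathbb E}[\varphi'(r)\varphi'(r')]-\mathbb E[\varphi'(r)\mid\Omega_{-l}=1]\,\mathbb E[\varphi'(r')\mid\Omega_{j-l'}=1]\big).\end{aligned}$$

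Given $\Omega$, the pair $(r,r')$ is Gaussian. Call its variances $V,V'$ and its covariance $B_j$. Lemma 3 gives $|\langle u,\mathcal T_{-j}u'\rangle|\le1/4$. So, except with probability $e^{-ck}$, we have $V,V'\in[0.9\theta,1.1\theta]$ and $|B_j|\le\theta/2$. The exceptional event contributes negligibly.

On this compact set of nondegenerate covariances, the Gaussian expectations above are Lipschitz in $(V,V',B_j)$, uniformly in $\mu$. To see this, move all derivatives onto the density and use $|\varphi(r)|\le1+C|r|$. At $B_j=0$ the two expectations involving $\varphi''$ vanish, because $\varphi$ is odd. That of $\varphi'(r)\varphi'(r')$ equals $\chi(V)\chi(V')$.

Let $d_j=\tilde{\mathbb E}|B_j|$. Then $d_j^2\le C\langle u,\mathcal T_{-j}u'\rangle^2+C\sum_mu_m^2u'^2_{m+j}$. Expanding $u,u'$ around $s,s'$ and using (6),
$$\|d\|_2\le C(1+\|\mathcal C(u)^\top u'\|_2)\le C(L+\sqrt n\,\epsilon^2)\le C\epsilon k/\sqrt n.$$
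Now sum the three lines of $D_j/\theta^2$ over $j$.

- By Cauchy–Schwarz, the first line contributes $O(k^{-1/2}\|d\|_2)=O(\epsilon)$.
- In the second line the expectation is $\chi(\theta)^2+O(\epsilon+d_j)$. The sum is $\chi(\theta)^2(s\circledast s')_{l+l'}+O(\epsilon)$.
- In the third line the bracket is $O(d_j+1/k)$. Indeed, $\chi(V)$ and $\chi(V')$ have variance $O(1/k)$, and fixing one more entry of $\Omega$ changes their means by $O(1/k)$. The sum is $O(\sqrt n\|d\|_2/k+n/k^2)=O(\epsilon)$.

This proves (18).

Next let $r=(x\circledast s)_0$ and $\|w\|_2\le3\epsilon$. Outside a negligible event, $|x_m|\le L$ and $|\langle x,w\rangle|\le L\epsilon$. Also, for all but a negligible set of supports, $r$ has a bounded density given $\Omega$. Since $\int\min\{1,a^2/r^2\}\,dr=4a$, (13) gives
$$\mathbb E\big[x_m^2(\varphi(r+\langle x,w\rangle)-\varphi(r))^2\big]\le CL^3\epsilon=o(1).\tag{19}$$

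For (9), apply (18) with $l'=l$ and $s'=s$ to the four pairs formed from $u$ and $s$. The convolution terms cancel, and (19) bounds the combined terms with $j=0$.

For (8), take $u=s$ and $u'=s'$. The sum (18) is $O(\delta)$. In the remaining terms, delete $x_{-l}$ and $x_{j-l'}$ from $r$ and $r'$. By (19), this changes $D_j$ by $o(1)$. After the deletion, $D_j=0$ unless $j=l'-l$, and in that case $D_j=\theta\,\mathbb E\varphi(r)\varphi(r')$. This equals $v_\star+o(1)$ if $s=s'$ and $l=l'$. Otherwise it is $O(\mathbb E|B_j|)+o(1)=O(\delta)$. ∎

### C.3 Proof of Proposition 2

Replace $X(s;x)$ by zero when $x$ is not regular. This changes means and covariances negligibly. Put $Y_l(s)=\sqrt{np}\,W_l(s)$ and
$$T=\sqrt{np}\,t=(1+o(1))\sqrt{2v_\star\log M}.$$
For regular $x$ we have $|X_l|\le CL^2$. So $Y_l(s)$ is a sum of $p$ independent centered terms bounded by $b=CL^2\sqrt{n/p}$, and $bT=o(1)$.

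**Upper bound.** By (8), for $l\ne0$ the variables $Y_0(s)\pm\sqrt\delta\,Y_l(s)$ have variance $v_\star+O(\delta)$. By Bernstein's inequality, each exceeds $(1+C\delta)T$ with probability at most $M^{-1-2\delta}$. So, with high probability,
$$Y_0(s)+\sqrt\delta\,|Y_l(s)|\le(1+C\delta)T\qquad\text{for all }s\in\mathcal F,\ l\ne0.\tag{20}$$

**Lower bound.** Split $\mathcal F$ into $\lceil M^\delta\rceil$ groups of size $M$, and fix one group. Consider a centered Gaussian vector with the covariance of $(Y_0(s))_s$. By (8), Sudakov–Fernique and the union bound, its expected maximum is $(1+O(\delta))T$.

To transfer this estimate, let $\Psi(y)=\omega^{-1}\log\sum_se^{\omega y_s}$ with $\omega=\log M/(\delta T)$. Then $0\le\Psi(y)-\max_sy_s\le\delta T$. Replace the $p$ summands, one at a time, by Gaussian vectors of the same covariance. The Taylor terms of order at most two have equal expectations.

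For a summand $U$, the third derivative of $r\mapsto\Psi(y+rU)$ is $\omega^2$ times the third central moment of $U$ under the weights $\nabla\Psi(y+rU)$. By Jensen's inequality, the remainder is at most
$$C\omega^2\sum_s\pi_s|U_s|^3e^{\omega|U_s-\langle\pi,U\rangle|},$$
where the probability vector $\pi=\nabla\Psi(y)$ is independent of $U$. Since $\omega b=o(1)$, its expectation is $O(\omega^2b/p)$ for an original summand and $O(\omega^2p^{-3/2})$ for a Gaussian one. The total is $O(\omega^2b)=o(T)$. Hence $\mathbb E\max_sY_0(s)=(1+O(\delta))T$.

By Fact 2, the group contains an $s$ with $Y_0(s)\ge(1-C\delta)T$, except with probability $e^{-c\delta^2T^2}$. By Markov's inequality, with high probability at least half of the groups do. For each such $s$, (20) gives $\|Y(s)-Te_0\|_\infty\le C\sqrt\delta\,T$. Choose $\delta$ so that $C\sqrt\delta<1/400$. ∎

### C.4 Proof of Proposition 3

Fix $s$, and let
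$$H(x)=\frac1n\sum_j\big(2-|(x\circledast s)_j|/\sqrt\epsilon\big)_+.$$
Except with probability $ne^{-ck}$, every $(x\circledast s)_j$ has variance at least $\theta/2$ given $\Omega$. Then $\mathbb E[H\mid\Omega]\le C\sqrt\epsilon$. Moreover $H$ is $L/\sqrt{n\epsilon}$-Lipschitz in $z$. Gaussian concentration gives
$$\mathbb P(H>C\sqrt\epsilon)\le e^{-n\epsilon^2/2L^2}+ne^{-ck}\le e^{-n^{1/3}}.$$
Call $x$ *good for $s$* if it is regular and $H(x)\le C\sqrt\epsilon$. Since $|\mathcal F|(pe^{-n^{1/3}})^k$ is negligible, with high probability each $s$ has at most $k$ inputs that are not good. They contribute $O(kL^2/p)$ to each coordinate of $W(u)-W(s)$.

For a good input and $u\in\mathcal U(s)$, we have $\frac1n\|x\circledast(u-s)\|_1\le3L\epsilon$. Apply (13) separately to the indices with $|(x\circledast s)_j|\le\sqrt\epsilon$ and to the rest. This gives
$$|X_l(u)-X_l(s)|\le CL^2\sqrt\epsilon.$$

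Set the increment to zero on inputs that are not good. This changes its mean and variance negligibly. Now apply Bernstein's inequality with the variance bound (9), to all $s$, all $l$, and a $(np)^{-3}$-net of each $\mathcal U(s)$. There are $e^{CnL}$ choices. The error from the net is $o(t)$, since $X_l$ is $CL^2/\mu$-Lipschitz for regular inputs. With high probability we obtain
$$\|W(u)-W(s)\|_\infty\le C\Big(L^2\sqrt{\frac\epsilon p}+\frac{L^3n\sqrt\epsilon}p+\frac{kL^2}p\Big)+o(t)=o(t).\qquad∎$$

### C.5 Proof of Theorem 2

Work on the events of (10) and Propositions 1–3. Fix a selected $s$, and put $\sigma=\sqrt k\,s\in\{0,\pm1\}^n$. Consider the compact convex set
$$\mathcal K=\big\{q:\ \|q-\sigma\|_2\le\epsilon\sqrt k,\ \ |q_0-1|\le6\xi,\ \ |q_l-\sigma_l|\le\xi/10\ \ (l\ne0)\big\}.$$
Let $P(r)=r^3-r$, applied entrywise. For $q\in\mathcal K$, define the continuous functions
$$\nu=(q^\top\Sigma q)^{-1/2},\quad u=\nu q,\quad\lambda=\Gamma_1(u)+\beta(u_1^2-\nu^2),\quad\zeta(q)=P(q)+\frac{\nabla G(u)-\lambda\Sigma u}{\beta\nu^3}.$$

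**Estimating $\zeta$.** By (6) and (10), we have $\nu=(1+o(1))k^{-1/2}$, $u\in\mathcal U(s)$ and $\|u\|_2^2=1+O(k^{-1/2})$. Lemma 1 and Appendix A then give
$$\lambda=\theta\gamma(\theta)+O(k^{-1/2}),\qquad\Gamma_l-\Gamma_1=-\beta\big(1+O(k^{-1/2})\big)(u_l^2-u_1^2).$$
Substituting these into (7),
$$\zeta_l=\frac{W_l(u)-(\lambda-\theta\gamma(\theta))[(\Sigma-I)u]_l}{\beta\nu^3}+O\big(k^{-1/2}|q_l|\,|q_l^2-q_1^2|\big).$$
The term with $\Sigma-I$ has Euclidean norm $O(kL/\sqrt p)=o(\xi)$. The last term is $o(\xi)$ in each coordinate and $O(1)$ in Euclidean norm.

Propositions 2 and 3 give $\|W(u)-te_0\|_\infty\le t/300$. Proposition 1 and (10) give $\|W(u)\|_2\le CL^{10}/\sqrt p$. Using (6) and $\epsilon\sqrt k\ge L$, we conclude that
$$\|\zeta(q)-9\xi e_0\|_\infty\le\xi/20,\qquad\|\zeta(q)\|_2=o(\epsilon\sqrt k).\tag{21}$$

**Proof of (a).** Define $q'$ by $P(q'_l)=\zeta_l(q)$. Take the root within $1/10$ of $\sigma_l$ when $l\ne0$, and the root in $[1,\infty)$ when $l=0$. On these intervals $|P'|\ge1/2$, so the roots exist, depend continuously on $q$, and satisfy $|q'_l-\sigma_l|\le2|\zeta_l|$. Since $P(1+\xi)\le6\xi$ and $P(1+6\xi)\ge12\xi$, we also have $q'_0\in[1+\xi,1+6\xi]$.

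By (21), the map $q\mapsto q'$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, at which $\nabla G(u)=\lambda\Sigma u$.

Put $h=\Sigma^{1/2}u$. Then $\|h\|_2=1$ and $\nabla f(h)=n\lambda h$, so $h$ is stationary. By (6) and (10), $\|h/\nu-q\|_2\le2L\sqrt{k/p}=o(\xi)$. Hence $\|h\|_\infty\le10/\sqrt k$, $h_0>0$, and
$$\frac{h_0^2}{\max_{l\ne0}h_l^2}\ge\frac{(1+\xi)^2}{(1+\xi/10)^2}-o(\xi)>1+\xi\ge1+\xi_0.$$
The signs of $h_0,\dots,h_{k-1}$ determine $s$. We thus obtain at least $M^\delta/2\ge e^{ck}$ distinct stationary points in the interior of $\mathcal S_{\xi_0}^{(0+)}$.

**Proof of (b).** Let $\tilde q=\sigma+(\sqrt{1+\xi_0}-1)e_0$ and $h=\tilde q/\|\tilde q\|_2$. This point lies on the boundary of the region, with $h_0^2=(1+\xi_0)h_1^2$. The vector $q=\Sigma^{-1/2}\tilde q$ is within $o(\xi)$ of $\tilde q$, so it belongs to $\mathcal K$. For this $q$,
$$\nabla f(h)/n-\lambda h=\beta\nu^3\,\Sigma^{-1/2}\big(\zeta(q)-P(q)\big).$$
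We have $P(\tilde q_0)\le\sqrt2\,\xi$ and $P(\tilde q_1)=0$. By (10) and (21), coordinate $0$ of the right side is at least $7\beta\nu^3\xi$. Coordinate $1$ is at most $\beta\nu^3\xi/10$ in absolute value. Consequently $[\partial f(h)]_0/h_0>[\partial f(h)]_1/h_1$.

For any $\eta>0$, it follows that either $h_0^+\le0$ or $h_0^+/|h_1^+|<h_0/|h_1|$. In both cases $h^+$ lies outside the region. The region is closed, the MGD step is continuous, and $h$ is a limit of interior points. This proves (b). Symmetry transfers both claims to the other regions. ∎

## Appendix D: Proofs for Section 3.3

### D.1 Proof of Theorem 3

**Proof of (2) and (3).** Let $H$ be the maximum of $\|\nabla^2\bar G\|$ on the segment from $h$ to $\Sigma^{-1/2}h$. Proposition 1 and (10) give
$$\|\nabla f(h)/n-\nabla\bar G(h)\|_2\le C(1+H)L^{10}/\sqrt p\le C(1+H)\,\xi_0n^{-3/2}L^{-4}.$$
If $h_0\le1/L$, then $\|u\|_\infty\le2/L$ along the segment, and Lemma 1 with Appendix A gives $H=O(1)$. If $h_0>1/L$, we use $H\le1/\mu\le n^{3/2}$. Since $h_0\ge n^{-1/2}$, the error is at most $C\xi_0h_0^3/L$ in both cases.

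The left sides of (2) and (3) are inner products of $\nabla f(h)$ with vectors of norm at most $3/h_0$. After division by $n$, they are therefore within $o(\xi_0h_0^2)$ of
$$\frac1{\|w\|_2}\sum_{l\ne0}h_l^2\big(\Gamma_l(h)-\Gamma_0(h)\big)\qquad\text{and}\qquad\Gamma_l(h)-\Gamma_0(h),$$
respectively.

By (5), $\Gamma_l-\Gamma_0\ge c(h_0^2-h_l^2)\ge c\xi_0h_0^2/2$. As $nh_0^2\ge1$, this proves (3), and also (2) when $\|w\|_2\ge1/2$. When $\mu/(4\sqrt2)\le\|w\|_2\le1/2$, (5) and (12) give $\Gamma_l-\Gamma_0\ge c/\|w\|_2$, which completes (2).

**Proof of (4).** For a unit vector $v\in\mathbb R^{n-1}$, put $\tilde v=(-\langle w,v\rangle/h_0,\,v)$, $u=\Sigma^{-1/2}h$ and $v'=\Sigma^{-1/2}\tilde v$. With $\hat{\mathbb E}$ as in Appendix B.3,
$$\frac1nv^\top\nabla^2\phi(w)v=\hat{\mathbb E}\big[\psi_\mu''(\langle b,u\rangle)\langle b,v'\rangle^2\big]-\frac{\nabla_0f(h)}{nh_0}\|\tilde v\|_2^2.$$
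The last term is $O(1)$. With coordinate $0$ removed, $u$ has norm at most $\mu$ and $v'$ has norm at least $1/2$. By the Paley–Zygmund and Chebyshev inequalities, the event
$$\{b:\ b_0=0,\ |\langle b,u\rangle|\le C\mu,\ |\langle b,v'\rangle|\ge c\}$$
has probability at least some $c'>0$.

These events form a class of VC dimension $O(n)$. For each fixed row index the $p$ rows are independent. So, with high probability, every such event contains at least a fraction $c'/2$ of all rows. The first term is then at least $c/\mu$, which dominates when $\mu$ is small. ∎

### D.2 Proof of Corollary 1

Lemma 1, Proposition 1 and (10) give $\|\partial f(h)\|_2\le2n$. Hence each coordinate of $\eta\,\partial f(h)$ is at most $h_0/10$ in absolute value.

If $|h_l|<h_0/2$, then $(h_0^+/h_l^+)^2\ge(0.9/0.6)^2>2$. If $|h_l|\ge h_0/2$, then (3) shows that $h_0/|h_l|$ increases. So the iterates stay in the region.

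We have $-[\partial f(h)]_0=h_0\,w^\top\nabla\phi(w)$. While $\|w\|_2\ge\mu/(4\sqrt2)$, (2) therefore gives
$$h_0^+\ge h_0(1+c\eta\mu\xi_0)(1-2n^2\eta^2)\ge h_0(1+c\eta\mu\xi_0/2).$$
Since $h_0\ge n^{-1/2}$ initially, this phase lasts at most $C\log n/(\eta\mu\xi_0)$ steps.

Each step moves $h$ by at most $\mu/100$, and $\|w\|_2$ decreases whenever it is at least $\mu/(4\sqrt2)$. Thus $\|w\|_2\le0.19\mu$ from then on, and $\|h-e_0\|_2\le\mu/4$. ∎
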